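# A short proof of the convexity of area for slicing floorplans

Claude

*Autonomous unpublished manuscript*

**Keywords:** Analog layout; Slicing floorplan; Convexity of area; Harmonic mean

## Abstract

Unutulmaz, Dündar and Fernández showed that the area of a compact slicing floorplan is convex in its width, provided that each block has convex area and non-increasing height as functions of its own width on an interval. This paper gives a short proof: two layouts are stretched to a common width without changing their areas, and then averaged. Only the definition of convexity and the inequality between the harmonic and arithmetic means are used. There are no derivatives, no cases for dead space and no induction, and the assumption on the heights is not needed. The same construction preserves mirror symmetry and proximity (minimum spacing) constraints.

## 1. Introduction

An analog device can usually be drawn in many shapes, called variants, whose areas differ. Once the relative positions of the devices are fixed, the variants must be chosen so that the enclosing rectangle is small. The search for the best overall width is easier when the least attainable area is convex in that width, since every local minimum is then global. A function $f$ on an interval is *convex* if

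$$f\Big(\sum \theta_j a_j\Big)\le\sum\theta_j f(a_j) \tag{1}$$

for all $a_1,a_2$ in the interval and all $\theta_1,\theta_2>0$ with $\theta_1+\theta_2=1$. Every sum in this paper runs over $j=1,2$.

Slicing floorplans are classically sized by combining shape functions [2]. For blocks of constant area, a logarithmic change of variables makes area minimization convex [3–5], although the problem is not convex in its usual variables [6]. Blocks with convex area functions were used in [7], where a fixed non-slicing floorplan is optimized through a sequence of convex problems.

The theorem considered here is due to Unutulmaz, Dündar and Fernández [1, Theorem 7], and theirs is the only earlier proof known to us. It estimates the second derivative of the area of two adjacent blocks of equal height, and then examines seven configurations in which a block reaches a size limit. The pieces are joined by comparing slopes, and the result is carried up the slicing tree by induction. Symmetry and proximity constraints are added by two further reductions [1, Theorem 8]. We replace all these steps by one construction, applied to the whole layout.

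The setting is as follows. A *block* is given by an interval $I\subset(0,\infty)$ of widths and a height function $h:I\to(0,\infty)$. Its *variants* are the rectangles $w\times h(w)$ with $w\in I$. A *slicing floorplan* is a binary tree whose leaves are blocks. Each inner node requires either that all blocks of its first subtree lie to the left of all blocks of its second subtree, or that they lie below them.

A *layout* of width $W$ and height $H$ places one variant of each block in the outline $[0,W]\times[0,H]$ so that these requirements hold. Dead space is allowed. The layout is *compact* if $H$ is as small as possible for the given $W$. For each width at which a layout exists, put

$$\psi(W)=\inf\{WH:\text{ there is a layout of width } W \text{ and height } H\}. \tag{2}$$

A compact layout of width $W$ thus has area $\psi(W)$. We make a single assumption:

- **(A)** For each block, the area $w\,h(w)$ is a convex function of $w$ on $I$.

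In [1] it is also assumed that $h$ is non-increasing, and the proof differentiates $h$ twice. Neither property is required here.

Apart from (1), our only tool is the harmonic–arithmetic mean inequality. For $a_1,a_2>0$ and weights as in (1),

$$\Big(\sum\frac{\theta_j}{a_j}\Big)^{-1}\le\sum\theta_j a_j , \tag{3}$$

because the product of the two sums is $1+\theta_1\theta_2(a_1-a_2)^2/(a_1a_2)$.

Two standard ideas lie behind the argument. First, relative position, spacing and symmetry constraints are linear in the coordinates [8, Section 8.8]. Second, the perspective of a convex function is convex [8, Section 3.2.6]. Inequality (7) below is an instance of this fact, and is proved directly. The contribution of this paper is the rescaling (8), which brings the two ideas together.

Section 2 treats one block. Section 3 proves the main theorem and adds the constraints. Section 4 carries out the construction on an example, and Section 5 concludes.

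## 2. Convexity for a single block

**Theorem 1.** *Let $\theta_1,\theta_2,s_1,s_2>0$ satisfy $\sum\theta_j=\sum\theta_js_j=1$. If a block satisfying (A) has variants of widths $w_1$ and $w_2$, then it has a variant of width*

$$w=\Big(\sum\frac{\theta_js_j}{w_j}\Big)^{-1}, \tag{4}$$

*and this variant satisfies*

$$w\le\sum\theta_j\frac{w_j}{s_j},\qquad h(w)\le\sum\theta_js_j\,h(w_j). \tag{5}$$

**Proof.** The first inequality in (5) is (3) with $a_j=w_j/s_j$. The positive numbers $\lambda_j=\theta_js_jw/w_j$ satisfy

$$\sum\lambda_j=1,\qquad\sum\lambda_jw_j=w\sum\theta_js_j=w. \tag{6}$$

Hence $w\in I$, and (A) gives

$$w\,h(w)\le\sum\lambda_jw_j\,h(w_j)=w\sum\theta_js_j\,h(w_j). \tag{7}$$

Division by $w$ yields the second inequality. □

## 3. Convexity for an arbitrary slicing floorplan

**Theorem 2.** *If every block of a slicing floorplan satisfies (A), then the compact area $\psi(W)$ is a convex function of the width $W$.*

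**Proof.** Let $L_1,L_2$ be layouts of sizes $W_1\times H_1$ and $W_2\times H_2$, and let $\theta_1,\theta_2>0$ have sum 1. Put $W=\sum\theta_jW_j$ and $s_j=W_j/W$, so that $\sum\theta_js_j=1$.

Each vertical edge of a block or of the outline has an abscissa $x_j$ in $L_j$, and each horizontal edge has an ordinate $y_j$. Give these edges the new positions

$$x=\sum\theta_j\frac{x_j}{s_j},\qquad y=\sum\theta_js_j\,y_j . \tag{8}$$

The new outline has width $\sum\theta_jW_j/s_j=W$ and height $H=\sum\theta_js_jH_j$, so its area is $\sum\theta_jW_jH_j$.

The four new edges of a block bound a rectangle, which we call its *room*. The coefficients in (8) are positive, so an inequality between the positions of two parallel edges persists if it holds in both $L_1$ and $L_2$. The rooms therefore lie in the new outline and are arranged as the floorplan requires.

If a block has width $w_j$ in $L_j$, then the width and height of its room are exactly the two right-hand sides in (5). By Theorem 1 the variant (4) fits in the room, and we place it at the center. Doing this for every block gives a layout of width $W$. Thus $W$ is in the domain of $\psi$, and

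$$\psi(W)\le\sum\theta_jW_jH_j . \tag{9}$$

Taking the infimum over $L_1$ and $L_2$, with $W_1$ and $W_2$ fixed, gives $\psi(W)\le\sum\theta_j\psi(W_j)$. □

This completes the proof of the main theorem of [1]. The layout just constructed also respects the two kinds of analog constraints considered there.

A *symmetry constraint* lists pairs of blocks that must be mirror images in a common vertical or horizontal axis. Paired blocks have the same variants, and a block may be paired with itself. The axis is either free to move or is a center line of the outline.

A *proximity constraint*, in the sense of [1], surrounds a block with margins of fixed thickness. It therefore imposes constant lower bounds $d\ge0$ on the gaps in the left-of and below relations of the floorplan, and on the gaps between blocks and the outline.

**Theorem 3.** *Under (A), the function $\psi$ remains convex when the layouts in (2) must also satisfy a fixed set of symmetry and proximity constraints.*

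**Proof.** Let $L_1,L_2$ satisfy the constraints. Construct the layout of Theorem 2, positioning the symmetry axes by (8) as well. It suffices to check the constraints for this layout.

Rectangles $[l,r]\times[b,t]$ and $[l',r']\times[b',t']$ are mirror images in the axis $x=a$ exactly when

$$l+r'=r+l'=2a,\qquad b=b',\qquad t=t'. \tag{10}$$

These equations are preserved by (8), as are those for a horizontal axis and the condition that an axis be a center line. Paired blocks thus get mirror-image rooms. They have equal widths in $L_1$ and equal widths in $L_2$, so (4) gives them the same variant. Being centered in their rooms, they are mirror images too.

Suppose that a gap is at least $d$ in both layouts. If it is measured vertically, the corresponding gap for the rooms is at least $d\sum\theta_js_j=d$. If it is measured horizontally, that gap is at least

$$d\sum\frac{\theta_j}{s_j}\ge\frac{d}{\sum\theta_js_j}=d, \tag{11}$$

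by (3). Replacing the rooms by the blocks inside them cannot reduce a gap. □

Interchanging the coordinate axes gives both theorems with the height as the free parameter, when (A) is likewise stated in terms of the block heights. Also, the tree served only as a list of left-of and below relations. Both theorems therefore hold for a non-slicing floorplan specified by a fixed list of such relations.

## 4. Verification on an example

The following example illustrates the construction and is not part of the proof. Let a rigid unit square P lie to the left of a block Q with $h(w)=1+4/w$ on $[1,4]$. The area of Q is $w+4$, so (A) holds.

Table 1 shows compact layouts of widths 2 and 6. Both contain dead space, and Q is at a size limit in each. For $\theta_1=\theta_2=1/2$ we have $W=4$, $s_1=1/2$ and $s_2=3/2$. Rule (8) becomes $x=x_1+x_2/3$ and $y=(y_1+3y_2)/4$.

**Table 1.** Two layouts and the rooms obtained from them.

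| | Outline | Area | P | Q |
|---|---|---|---|---|
| $L_1$ | $2\times5$ | 10 | $[0,1]\times[0,1]$ | $[1,2]\times[0,5]$ |
| $L_2$ | $6\times2$ | 12 | $[0,1]\times[0,1]$ | $[1,5]\times[0,2]$ |
| Rooms | $4\times\frac{11}{4}$ | 11 | $[0,\frac43]\times[0,1]$ | $[\frac43,\frac{11}{3}]\times[0,\frac{11}{4}]$ |

Formula (4) selects the variant $\frac{16}{7}\times\frac{11}{4}$ of Q, which fits in its $\frac73\times\frac{11}{4}$ room. Hence $\psi(4)\le11=(\psi(2)+\psi(6))/2$, in agreement with the exact value $\psi(4)=28/3$. Averaging without the factors $s_j$ would give a $4\times\frac72$ outline, whose area 14 is too large to establish this inequality.

## 5. Conclusion

When each block has an area convex in its width on an interval, the area of a compact slicing floorplan is convex in the overall width. The proof averages two layouts after an area-preserving stretch, and gives each block a weighted harmonic mean of its two widths. Dead space and size limits need no separate treatment, and the height functions need not be smooth or monotone. Under the same assumption, the argument covers mirror symmetry, minimum spacing and non-slicing floorplans with fixed relative positions.
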